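# Must Taxes Be Paid to Beat Edge Removal?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study taxes in single-commodity networks with selfish routing when the revenue is not refunded, so that a user's cost is its latency plus the taxes it pays. A prohibitive tax closes an edge and collects nothing. Cole, Dodis, and Roughgarden showed that with linear latency functions no tax does better than such closures, and that with general latency functions taxes can do better by an unbounded factor. In their example, nearly all of the users' cost is tax.

We ask how much tax must actually be paid to gain an advantage over the best subgraph. Let $\rho$ be the fraction of the total cost that is paid as tax. We determine the largest possible advantage as a function of $\rho$, up to absolute constant factors and independently of the network size.

- Suppose the latency functions are polynomials of degree at most $p\ge2$ with nonnegative coefficients, and put $\sigma=p^2\rho/\ln p$. The largest advantage is $1+\Theta(\sqrt\sigma)$ for $\sigma\le2$ and $\Theta(\sigma/\ln\sigma)$ for $2\le\sigma\le p$. More revenue gains only a constant factor.
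- With arbitrary continuous nondecreasing latency functions, the advantage is unbounded for every $\rho>0$. If the subgraph may carry an $\eta$ fraction less traffic, the largest advantage is $1+\Theta(\sqrt\rho/\eta+\rho/\eta^2)$ for $0<\rho\le\eta\le1/12$.

Both upper bounds come from decomposing the taxed flow into untaxed Nash flows of nested subgraphs.

## 1 Introduction

### Taxes That Deter and Taxes That Are Paid

In the selfish routing model, a large population travels from a source $s$ to a sink $t$ through a congested network, and each user takes a cheapest path. Edge taxes change which paths are cheapest. When the revenue cannot be returned, the taxes paid are a loss to the users, just as delay is.

Cole, Dodis, and Roughgarden [7] observed that taxes can lower the users' cost even under this accounting. In Braess's Paradox [5], a tax on one edge drives all traffic off that edge and makes everyone better off. Nobody pays this tax, and deleting the edge would do equally well. They proved that with linear latency functions, some optimal tax always works by deterrence in this way [7, Theorem 5.1].

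With general latency functions, they found $n$-vertex networks in which a tax beats every subgraph by a factor of $\lfloor n/2\rfloor$ [7, Theorem 5.9]. That tax works quite differently. Almost every user pays it, and it makes up a $1-O(1/n)$ fraction of the total cost.

### A Quadratic Example

The second kind of tax already appears in a small network. Route two units of traffic through the graph with vertices $s,v,w,t$ and the following latency functions:

- $x$ on $(s,v)$ and $(w,t)$;
- $2+x^2$ on $(s,w)$ and $(v,t)$;
- $0$ on $(v,w)$.

Without taxes, all traffic takes the path $s\to v\to w\to t$ and has latency $4$. No subgraph does better. With a tax of $3/4$ on $(v,w)$, one unit takes that path, half a unit takes each of the other two, and everyone's cost is $15/4$. The tax beats edge removal by a factor of $16/15$, and one tenth of the total cost is paid as tax.

A tax that collects nothing has no such advantage, because deleting the unused edges has the same effect. A tax that collects very little is harder to imitate. A lightly used taxed edge may attract a great deal of traffic once its tax is lifted. Deleting all such edges may instead overload the rest of the network. This suggests two questions.

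1. Can every tax with small revenue be replaced by edge removal at a small loss, however large the network?
2. How much revenue is needed to beat edge removal by a given factor?

### Our Results

The *revenue share* of a taxed equilibrium is the fraction of its cost that is paid as tax. Its *advantage* is the Nash latency of the best subgraph divided by the taxed cost. All of our theorems concern a single source and sink.

- For polynomial latency functions with nonnegative coefficients, the answer to the first question is yes. At each fixed degree $p\ge2$, the largest advantage is $1+\Theta(\sqrt\rho)$ as the revenue share $\rho$ tends to $0$.
- We determine the dependence on $p$ as well. An advantage of $2$ requires a share of order $(\ln p)/p^2$, and for large $p$ a share of this order suffices. A share of $(\ln p)/p$ already reaches the $O(p/\ln p)$ ceiling that applies to all taxes [7, Corollary 4.4].
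- For arbitrary latency functions, the answer to the first question is no. It becomes yes if the subgraph may carry any fixed fraction less traffic, and we find the trade-off in this setting too.
- The upper bounds are constructive. In a network with $m$ edges, a suitable subgraph is found from the taxed flow with at most $m$ Nash flow computations.

| Latency functions | Traffic in subgraph | Range | Largest advantage |
|---|---|---|---|
| degree $p\ge2$ | $r$ | $\sigma\le2$ | $1+\Theta(\sqrt\sigma)$ |
| degree $p\ge2$ | $r$ | $2\le\sigma\le p$ | $\Theta(\sigma/\ln\sigma)$ |
| arbitrary | $r$ | $\rho>0$ | unbounded |
| arbitrary | $(1-\eta)r$ | $0<\rho\le\eta\le\frac1{12}$ | $1+\Theta(\sqrt\rho/\eta+\rho/\eta^2)$ |

*Table 1: The largest advantage over edge removal at revenue share at most $\rho$. Here $r$ is the traffic rate of the taxed network and $\sigma=p^2\rho/\ln p$. All implied constants are absolute.*

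### Related Work

The closest work is [7], which builds on Roughgarden's study of edge removal [13]. The bounds in [7] depend on the network size or on the price of anarchy, and they do not improve as the revenue shrinks. We know of no earlier bound on the advantage in terms of revenue. Karakostas and Kolliopoulos [12] also count taxes as a cost, but compare the result with the minimum total latency.

Transportation scientists have sought taxes that induce an optimal flow with the least revenue [3, 9]. Fotakis, Kaporis, and Spirakis [10] study networks in which edge removal alone induces an optimal flow, which is the case of zero revenue. Remark 4.5 gives an approximate form of this connection.

Other work limits the size of each tax [4] or relaxes the equilibrium condition [1, 6]. In particular, Cheng and Jiang [6] prove that with degree-$p$ latency functions, the total latencies of an $\epsilon$-approximate and an exact Nash flow differ by a relative amount of $\sqrt{p\epsilon}+O_p(\epsilon)$. Their hypothesis compares every used path with a shortest path of the whole network. Small revenue limits only the average tax paid. As Braess's Paradox shows, it implies no closeness to the Nash flow of the whole network, and our main task is to choose the subgraph.

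We borrow several techniques. Our decomposition is the usual greedy path decomposition, with Nash flows in place of paths. We compare flows edge by edge as in [8, 14], and the idea of comparing at two traffic rates is due to Roughgarden and Tardos [14]. Our lower bounds use steep latency functions to simulate capacities, following [7, 13].

### Organization

Section 2 gives definitions and introduces the graphs used in our lower bounds. Section 3 proves the decomposition, and Section 4 derives the upper bounds from it. Section 5 proves matching lower bounds.

## 2 Preliminaries

### 2.1 The Model

An *instance* $(G,r,\ell)$ consists of a directed graph $G$ with source $s$ and sink $t$, a traffic rate $r>0$, and a nonnegative, continuous, nondecreasing latency function $\ell_e$ for each edge $e$. It has *degree $p$* if every $\ell_e$ is a polynomial of degree at most $p$ with nonnegative coefficients.

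A *flow* $f$ is a nonnegative combination of simple $s$-$t$ paths, viewed as a vector indexed by edges. Its *rate* $|f|$ is the total weight of the paths, and its *support* is the subgraph of edges with $f_e>0$. We write $\ell(f)$ for the vector with entries $\ell_e(f_e)$, and $a\cdot b$ for $\sum_e a_eb_e$.

A *tax* is a vector $\tau\ge0$. Under a flow $f$, edge $e$ then has cost $\ell_e(f_e)+\tau_e$.

### 2.2 Flows at Nash Equilibrium

A flow of rate $r$ is a *Nash flow* for $(G,r,\ell+\tau)$ if it uses only minimum-cost paths. We rely on the following standard facts, which are collected in [7, Section 2.2].

**Proposition 2.1** ([2, 11, 13])

*(a) Nash flows exist. The cost of a minimum-cost path is the same for all of them, and is denoted $c(G,r,\ell+\tau)$.*

*(b) Let $d(v)$ be the minimum cost of an $s$-$v$ path under a flow $f$ of rate $r$. Then $f$ is a Nash flow if and only if $d(w)-d(v)=\ell_e(f_e)+\tau_e$ for every edge $e=(v,w)$ in its support.*

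*(c) The value $c(G,r,\ell+\tau)$ is nondecreasing in $r$.*

Thus, if $f$ is a Nash flow with $c=c(G,r,\ell+\tau)$, no edge in its support costs more than $c$. Moreover, every flow $h$ in $G$ satisfies

$$(\ell(f)+\tau)\cdot h\ \ge\ c\,|h|,\quad\text{with equality if $h$ lies in the support of $f$.}\tag{1}$$

**Definition 2.2** A *taxed equilibrium* is a tax $\tau$ together with a Nash flow $f$ for $(G,r,\ell+\tau)$, where $c=c(G,r,\ell+\tau)>0$. Its *revenue share* is $(\tau\cdot f)/(rc)$. For $0\le\eta<1$, its *advantage with slack $\eta$* is

$$\gamma_\eta=\frac{\min_H c(H,(1-\eta)r,\ell)}{c},$$

where $H$ ranges over the subgraphs of $G$ that contain an $s$-$t$ path. The *advantage* is $\gamma_0$.

By Proposition 2.1(c), $\gamma_\eta$ is nonincreasing in $\eta$. Among taxed equilibria with revenue share at most $\rho$, let

- $\Gamma_p(\rho)$ be the supremum of $\gamma_0$ over instances of degree $p$;
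- $\Gamma(\rho,\eta)$ be the supremum of $\gamma_\eta$ over all instances.

Changing the units of traffic and cost affects neither the share nor the advantage. We may also assume that the support of $f$ is acyclic. Indeed, by Proposition 2.1(b), every edge of a cycle in the support has zero latency and zero tax. Cancelling flow around the cycle therefore changes neither the edge costs nor the revenue.

### 2.3 The Highway Graphs

The *$k$th highway graph* $W^k$ has vertices $s$, $v_1,\dots,v_k$, and $h_0,\dots,h_k=t$. It has an *entry edge* $(s,h_0)$ and, for each $i=1,\dots,k$:

- a *ramp* $(s,v_i)$;
- an *upstream link* $(v_i,h_{i-1})$;
- a *downstream link* $(v_i,h_i)$;
- a *highway edge* $(h_{i-1},h_i)$.

The graph $W^1$ is the four-vertex graph of the introduction. Upstream links will always have zero latency, and they will be the only taxed edges. We use the following observation twice.

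**Lemma 2.3** *Consider an untaxed Nash flow in a network that contains the $i$th upstream link, with zero latency, and the $i$th highway edge. If the $i$th downstream link carries flow, then its latency is at most that of the $i$th highway edge.*

*Proof:* Otherwise $v_i\to h_{i-1}\to h_i$ would be shorter than the flow-carrying edge $(v_i,h_i)$. ∎

## 3 Can Taxes Be Rounded to Subgraphs?

In this section we turn a taxed flow into a short list of subgraphs. We compute the untaxed Nash flow in the support of the taxed flow, subtract as large a multiple of it as possible, and repeat with the remainder. A subgraph that performs badly must send much traffic over taxed edges. The subtraction uses up the flow on those edges, and small revenue means that there is little of it to use up.

**Lemma 3.1** *Let $f$ be a flow of rate $r$ with acyclic support in a network with $m$ edges, and let $r'>0$. For $0\le u<r/r'$ there are subgraphs $H^u$ of the support of $f$ and flows $g^u$, piecewise constant in $u$ with at most $m$ pieces, such that:*

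*(a) $g^u$ is a Nash flow for $(H^u,r',\ell)$;*

*(b) $F^u=f-\int_0^u g^w\,dw$ is a flow of rate $r-ur'$ in $H^u$.*

*Proof:* Suppose the construction has reached a time $u_0$ at which $F^{u_0}$ is a flow of positive rate. Initially $u_0=0$. Let $H$ be the support of $F^{u_0}$, and let $g$ be a Nash flow for $(H,r',\ell)$. Use $H$ and $g$ until time

$$u_1=u_0+\min_{e:\,g_e>0}F_e^{u_0}/g_e.$$

For $u_0\le u\le u_1$, the vector $F^u$ is nonnegative and obeys flow conservation. Since $H$ is acyclic and has no edge into $s$, it is a flow of rate $r-ur'$. At time $u_1$ the support loses an edge. If the rate is then zero, $u_1=r/r'$ and we are done. Otherwise we repeat. ∎

Both upper bounds start from the next inequality.

**Lemma 3.2** *Let $(\tau,f)$ be a taxed equilibrium with $r=c=1$, acyclic support, and revenue share at most $\rho$. Apply Lemma 3.1, and put $y=\ell(f)+\tau$ and $\gamma=\min_u c(H^u,r',\ell)$. For every $u$ and every real $\alpha$ with $(u+\alpha)r'\le1$,*

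$$\bigl(1-(u+\alpha)r'\bigr)(\gamma-1)\ \le\ (\ell(g^u)-y)\cdot(F^u-\alpha g^u).\tag{2}$$

*Moreover, $\int_0^u\tau\cdot g^w\,dw\le\rho$.*

*Proof:* Let $\lambda=c(H^u,r',\ell)$. Applying (1) to $f$ gives $y\cdot g^u=r'$ and $y\cdot F^u=1-ur'$. Applying it to $g^u$ in $H^u$ gives $\ell(g^u)\cdot g^u=\lambda r'$ and $\ell(g^u)\cdot F^u\ge\lambda(1-ur')$.

The right side of (2) is therefore at least $(1-(u+\alpha)r')(\lambda-1)$, and $\lambda\ge\gamma$. The last claim holds because $\int_0^ug^w\,dw\le f$. ∎

## 4 How Much Can Revenue Buy?

We now bound the quantity $\gamma$ of Lemma 3.2. Each bound in this section is therefore achieved by one of the at most $m$ subgraphs of Lemma 3.1. Throughout, we normalize as in Lemma 3.2, and sums range over the support of $f$.

### 4.1 General Networks

**Theorem 4.1** *For every $\rho\ge0$ and $0<\eta<1$,*

$$\Gamma(\rho,\eta)\le\min\left\{\frac1\eta,\ \ 1+\frac{\sqrt{2\rho}}{\eta}+\frac{2\rho}{\eta^2}\right\}.$$

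The bound $1/\eta$ is essentially the bicriteria bound of [14]. The new part is the second bound, which tends to $1$ as the revenue share tends to $0$.

*Proof:* Take $r'=1-\eta$, so that $\gamma_\eta\le\gamma$. We may assume $\gamma>1$. Fix $u$ and write $g=g^u$ and $F=F^u$. We claim that every edge satisfies

$$(\ell_e(g_e)-y_e)(F_e-g_e)\le\tau_eg_e+y_e(f_e-F_e).\tag{3}$$

Since $F_e\le f_e$, there are three cases.

- If $g_e\le F_e$, then $\ell_e(g_e)\le y_e$ and the left side is at most $0$.
- If $F_e<g_e<f_e$, the left side is at most $y_e(f_e-F_e)$.
- If $g_e\ge f_e$, then $y_e-\ell_e(g_e)\le\tau_e$ and the left side is at most $\tau_eg_e$.

Put $a=u(1-\eta)$, which equals $y\cdot(f-F)$. For $a\le\eta$, summing (3) and using (2) with $\alpha=1$ gives $(\eta-a)(\gamma-1)\le\tau\cdot g^u+a$. Equivalently,

$$\eta(\gamma-1)-\gamma a\le\tau\cdot g^u.\tag{4}$$

At $u=0$ we have $\tau\cdot g^0\le y\cdot g^0=1-\eta$, so $\gamma\le1/\eta$.

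Now integrate (4) over $u$, from $0$ until $a$ reaches $\eta(\gamma-1)/\gamma$. By the last claim of Lemma 3.2,

$$\frac{\eta^2(\gamma-1)^2}{2\gamma(1-\eta)}\le\rho.$$

With $x=2\rho/\eta^2$, this yields $(\gamma-1)^2\le x\gamma$, and hence $\gamma-1\le\sqrt x+x$. ∎

### 4.2 Networks with Polynomial Latency Functions

For polynomials no slack is needed.

**Theorem 4.2** *For every integer $p\ge2$, every $\rho\ge0$, and every $0<\beta<1$,*

$$\Gamma_p(\rho)\le(1-\beta)^{-p}+\frac{12\,p\,\rho}{\beta\ln p}.$$

The proof must control the interaction between the Nash flows at two different times. The following lemma does this, and it is the source of the factor $\ln p$. Put $K=2p/\ln p$, and note that $(1+1/K)^p\le\sqrt p\le K$.

**Lemma 4.3** *Let $\ell$ be a polynomial of degree at most $p$ with nonnegative coefficients. Fix $\phi>0$ and put $E(x)=(\ell(x)-\ell(\phi))(x-\phi)\ge0$. For all $a,b\ge0$,*

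$$(\ell(a)-\ell(\phi))(\phi-b)\le K\bigl(E(a)+E(b)\bigr).$$

*Proof:* Both sides are linear in $\ell$ and vanish when $\ell$ is constant. By scaling, we may assume that $\phi=1$ and $\ell(x)=x^q$ with $1\le q\le p$. The left side is positive only if $1$ lies strictly between $a$ and $b$.

Suppose $a<1<b$. If $b-1\le1-a$, the left side is at most $E(a)$. Otherwise $1-a^q\le q(1-a)\le q(b-1)\le b^q-1$, and it is at most $E(b)$.

Suppose $b<1<a$, and put $\delta=1-b\in(0,1]$. If $a-1\ge\delta/K$, the left side is at most $KE(a)$. Otherwise convexity gives

$$a^q-1\le(1+\delta/K)^q-1\le\delta\bigl((1+1/K)^q-1\bigr)\le K\delta\le K(1-b^q),$$

and the left side is at most $KE(b)$. ∎

*Proof of Theorem 4.2:* Take $r'=1$, so that $\gamma_0\le\gamma$. Define

$$\Delta^u=\ell(g^u)-\ell(f)\qquad\text{and}\qquad\mathcal E(u)=\Delta^u\cdot(g^u-f)\ge0.$$

We apply (2) with $\alpha=1-u-\beta/2$. Here $\ell(g^u)-y=\Delta^u-\tau$, and the tax term contributes $-\tau\cdot(F^u-\alpha g^u)\le\tau\cdot g^u$. Also,

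$$F^u-\alpha g^u=(1-u)(f-g^u)+\frac\beta2\,g^u+\int_0^u(f-g^w)\,dw.$$

Summing Lemma 4.3 over the edges gives $\Delta^u\cdot(f-g^w)\le K(\mathcal E(u)+\mathcal E(w))$. Therefore

$$\frac\beta2(\gamma-1)\le\tau\cdot g^u+\frac\beta2\,\Delta^u\cdot g^u-(1-u)\mathcal E(u)+K\int_0^u\bigl(\mathcal E(u)+\mathcal E(w)\bigr)dw.$$

Integrate over $0\le u\le\theta$, where $\theta=1/(2K+2)$. The last term integrates to $K\theta\int_0^\theta\mathcal E$. Since $(1-\theta)-K\theta=1/2$, we obtain

$$\frac{\theta\beta}2(\gamma-1)\le\rho+\frac12\int_0^\theta\bigl(\beta\,\Delta^u\cdot g^u-\mathcal E(u)\bigr)du.\tag{5}$$

An edge with $g^u_e=x$ contributes

$$(\ell_e(x)-\ell_e(f_e))\,(f_e-(1-\beta)x)$$

to the integrand in (5). This is positive only if $f_e<x<f_e/(1-\beta)$. In that range, the first factor is at most $((1-\beta)^{-p}-1)\ell_e(f_e)$ and the second is at most $\beta f_e$.

Because $\ell(f)\cdot f\le1$, the integrand is at most $\beta((1-\beta)^{-p}-1)$. Inequality (5) now gives

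$$\gamma\le(1-\beta)^{-p}+\frac{4(K+1)\rho}{\beta},$$

and $K+1\le3p/\ln p$. ∎

**Corollary 4.4** *Let $p\ge2$ and $\sigma=p^2\rho/\ln p>0$. If $\sigma\le2$, then $\Gamma_p(\rho)\le1+27\sqrt\sigma$. If $2\le\sigma\le p$, then $\Gamma_p(\rho)\le49\,\sigma/\ln\sigma$.*

*Proof:* For $0<x\le p$, take $\beta=1-e^{-x/p}\ge x/(2p)$. Theorem 4.2 gives $\Gamma_p(\rho)\le e^x+24\sigma/x$. Choose $x=\sqrt\sigma$ in the first case and $x=\frac12\ln\sigma$ in the second. ∎

**Remark 4.5** Suppose that in an instance of degree $p$, a minimum-latency flow is induced by a tax with revenue share $\rho<1$. The cost of this flow is its total latency divided by $1-\rho$. Edge removal alone therefore comes within a factor of $\Gamma_p(\rho)/(1-\rho)$ of the minimum total latency. For fixed $p$ and small $\rho$, this factor is $1+O(\sqrt\rho)$.

**Remark 4.6** The restriction to one commodity is needed. Take the graph of the introduction with latency $1$ in place of $2+x^2$. Send one unit from $s$ to $t$ and $\delta$ units from $v$ to $w$. A tax of $1/2$ on $(v,w)$ gives total cost $(3+\delta)/2$ and revenue $\delta/2$. Every subgraph serving both commodities keeps $(v,w)$ and has total latency $2$. As $\delta\to0$, the share tends to $0$ and the advantage tends to $4/3$.

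## 5 Are These Bounds the Best Possible?

We show that they are, up to constant factors. In our networks, a small trickle of traffic pays a tax to use each upstream link. If many of these links are deleted, the network cannot absorb the lost trickles. If many are kept without their taxes, each draws enough traffic to congest a highway edge, and these delays add up along the highway.

### 5.1 Networks with Polynomial Latency Functions

**Theorem 5.1** *Let $p\ge2$ be an integer, let $0<\rho\le(\ln p)/p$, and put $\sigma=p^2\rho/\ln p$. With absolute implied constants,*

$$\Gamma_p(\rho)-1=\begin{cases}\Theta(\sqrt\sigma)&\text{if }\sigma\le2,\\ \Theta(\sigma/\ln\sigma)&\text{if }2\le\sigma\le p.\end{cases}$$

For larger $\rho$, the bound $\Gamma_p(\rho)=O(p/\ln p)$ of [7, Corollary 4.4] shows that nothing more than a constant factor can be gained.

We need two lemmas. The first produces a large advantage. The second trades advantage for revenue.

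**Lemma 5.2** *Let $\Lambda\ge6$, and let $p\ge72\Lambda\ln\Lambda$ be an integer. Some instance of degree $p$ has a taxed equilibrium with revenue share at most $816\,\Lambda\ln\Lambda\,(\ln p)/p^2$ and with $\gamma_\epsilon\ge\Lambda/3$ for some $\epsilon\ge1/p$.*

*Proof:* Put

$$k=\left\lfloor\frac p{24\ln\Lambda}\right\rfloor,\qquad\epsilon=\frac1{12k},\qquad z=8\epsilon+\frac{2\ln p}p,\qquad\kappa=\frac{2\Lambda}k.$$

Then $k\ge2\Lambda$ and $k\ge p/(48\ln\Lambda)$. It follows that $\kappa\le1$ and $2\ln\Lambda\le p\epsilon\le4\ln\Lambda$. Since $p\ge775$ and $k\ge12$, we also have $z\le1/4$ and $z\le34(\ln p)/p$.

Using $1+\epsilon\ge e^{\epsilon/2}$ and $1-z\le(1-8\epsilon)e^{-2(\ln p)/p}$, we get

$$(1+\epsilon)^p\ge\Lambda\qquad\text{and}\qquad\left(\frac{1-8\epsilon}{1-z}\right)^p\ge p^2\ge k\Lambda.\tag{6}$$

On $W^k$ with $r=2k$, define latency functions and a flow $f$ as follows.

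| Edge | Flow $f_e$ | Latency |
|---|---|---|
| entry edge | $k$ | $\kappa+(x/k)^p$ |
| ramp $i$ | $1$ | $(i-1)/k+x^p$ |
| upstream link $i$ | $z$ | $0$ |
| downstream link $i$ | $1-z$ | $\kappa+\frac1k(x/f_e)^p$ |
| highway edge $i$ | $k+i-1+z$ | $\frac1k(x/f_e)^p$ |

Tax each upstream link by $\kappa$. The labels $d(v_i)=1+(i-1)/k$ and $d(h_i)=1+\kappa+i/k$ show that $f$ is a Nash flow with $c=2+\kappa\le3$. The revenue is $kz\kappa$. The share is thus at most $z\kappa/4=\Lambda z/(2k)$, which is within the stated bound.

Suppose, for a contradiction, that a subgraph $H$ has an untaxed Nash flow of rate $2k(1-\epsilon)$ and latency less than $\Lambda$. Every flow-carrying edge then has latency less than $\Lambda$. By (6):

- the entry edge carries at most $k(1+\epsilon)$;
- each ramp carries at most $1+\epsilon$;
- each downstream link carries at most $1-8\epsilon$.

A ramp whose upstream link is missing from $H$ carries at most $1-8\epsilon$. If $N$ upstream links are missing, then $2k(1-\epsilon)\le2k(1+\epsilon)-9\epsilon N$. Hence $H$ contains at least $k/2$ upstream links.

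All traffic that avoids ramps $i+1,\dots,k$ uses the $i$th highway edge or the $i$th downstream link. These two edges together carry at least

$$2k(1-\epsilon)-(k-i)(1+\epsilon)\ge k+i-\tfrac14.$$

In particular, every highway edge carries flow.

We claim that highway edge $i$ has latency at least $\kappa$ whenever upstream link $i$ is in $H$. If downstream link $i$ carries flow, this follows from Lemma 2.3. Otherwise the highway edge $e$ carries at least $f_e+1/2$. As $f_e\le2k$, this is at least $(1+3\epsilon)f_e\ge(1+\epsilon)^2f_e$. By (6), its latency is at least $\Lambda^2/k\ge\kappa$.

By Proposition 2.1(b), the Nash latency is at least the sum of the highway latencies. This sum is at least $(k/2)\kappa=\Lambda$, a contradiction. Hence $\gamma_\epsilon\ge\Lambda/c\ge\Lambda/3$. ∎

**Lemma 5.3** *Suppose an instance of degree $p$ has a taxed equilibrium with revenue share at most $\rho_0$ and $\gamma_\epsilon\ge1+\mu$, where $0<\mu\le p\epsilon$. Then $\Gamma_p(\delta^2\rho_0)\ge1+\delta\mu$ for every $0<\delta\le1$.*

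*Proof:* Change units so that $r=c=\delta$. Add a new source $s'$, an edge $(s',s)$ with constant latency $1-\delta$, and an edge $(s',t)$ with latency $x^p$. Set the traffic rate to $1+\delta$. Sending one unit on $(s',t)$ and the rest as before gives a taxed equilibrium with cost $1$ per user and revenue at most $\delta^2\rho_0$.

Consider an untaxed Nash flow in any subgraph. If $(s',t)$ carries at least $1+\delta\epsilon$, the latency is at least $1+p\delta\epsilon\ge1+\delta\mu$. Otherwise a subgraph of the original network carries a Nash flow of rate more than $\delta(1-\epsilon)$. The latency is then at least $(1-\delta)+\delta(1+\mu)=1+\delta\mu$. ∎

*Proof of Theorem 5.1:* The upper bounds are Corollary 4.4. For the lower bounds, put $\sigma_0=816\cdot6\ln6$. On the interval $2\le\sigma\le\sigma_0$, both $\sqrt\sigma$ and $\sigma/\ln\sigma$ are $\Theta(1)$. It therefore suffices to prove a bound of $\Omega(\sigma/\ln\sigma)$ for $\sigma\ge\sigma_0$, and of $\Omega(\sqrt\sigma)$ for $\sigma<\sigma_0$.

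First suppose $\sigma\ge\sigma_0$. Choose $\Lambda\ge6$ with $816\Lambda\ln\Lambda=\sigma$. Since $\sigma\le p$, Lemma 5.2 applies and gives $\Gamma_p(\rho)-1\ge\Lambda/6=\Omega(\sigma/\ln\sigma)$.

Next suppose $\sigma<\sigma_0$ and $p\ge775$. Apply Lemma 5.2 with $\Lambda=6$, and then Lemma 5.3 with $\mu=1$ and $\delta=\sqrt{\sigma/\sigma_0}$. This gives $\Gamma_p(\rho)-1\ge\sqrt{\sigma/\sigma_0}$.

Finally suppose $p<775$. We use the quadratic example of the introduction, which has $c=15/4$ and share $1/10$. Let $r'\le2$.

- In a subgraph containing $s\to v\to w\to t$, sending all traffic on this path is a Nash flow, with latency $2r'$.
- In any other subgraph, one of the two remaining paths carries at least $r'/2$. The latency is at least $r'/2+2+r'^2/4\ge2r'$.

Taking $r'=39/20$ shows that $\gamma_{1/40}\ge1+1/25$. Lemma 5.3 with $\delta=\sqrt\rho$ gives $\Gamma_p(\rho)-1\ge\sqrt\rho/25$. This is $\Omega(\sqrt\sigma)$ because $p$ is bounded. ∎

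### 5.2 General Networks

**Theorem 5.4** *For every $\rho>0$, $\Gamma(\rho,0)=\infty$. For $0<\rho\le\eta\le1/12$, with absolute implied constants,*

$$\Gamma(\rho,\eta)-1=\Theta\!\left(\frac{\sqrt\rho}\eta+\frac\rho{\eta^2}\right).$$

At $\rho=\eta$ this reaches the order of the ceiling $1/\eta$ in Theorem 4.1. A single highway accounts for the term $\rho/\eta^2$. For the term $\sqrt\rho/\eta$, we join many highways in series and give each upstream link its own supply of traffic.

**Lemma 5.5** *Let $k,M\ge1$ be integers and let $0<\kappa\le1$. Suppose that $M=1$ or $Mk\kappa\le2$. There is a taxed equilibrium with revenue share at most $\kappa/(2kM)$ and with $\gamma_\eta\ge1+k\kappa/4$ for all $0\le\eta\le1/(8k+4)$.*

*Proof:* Join $M$ copies of $W^k$ in series. Copy $j$ runs from $a_{j-1}$ to $a_j$, where $a_0=s$ and $a_M=t$. Add a *feeder* edge from $s$ to each of the $Mk$ vertices $v_i$. Put $z=1/(Mk)$ and $r=2k+1$. Define a flow $f$ and *base latencies* in copy $j$ as follows.

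| Edge | Flow $f_e$ | Base latency |
|---|---|---|
| entry edge | $k+(j-1)/M$ | $1+\kappa$ |
| ramp | $1$ | $1$ |
| feeder | $z$ | $(j-1)(1+\kappa)+1$ |
| upstream link | $z$ | $0$ |
| downstream link | $1$ | $\kappa$ |
| highway edge $i$ | $k+(j-1)/M+(i-1)+iz$ | $0$ |

Let $c=M(1+\kappa)$ and $B=c+Mk\kappa/2$. Let $\zeta=1/(8m)$, where $m$ is the number of edges. Choose continuous nondecreasing latency functions of the following kinds.

- Upstream links have latency identically zero.
- Ramps have latency $0$ on $[0,1-\zeta]$, latency $1$ at $1$, and latency $B$ at $1+\zeta$.
- Every other edge has its base latency on $[0,f_e]$ and latency $B$ at $f_e+\zeta$.

Tax each upstream link by $\kappa$. In copy $j$, give each $v_i$ the label $(j-1)(1+\kappa)+1$ and each $h_i$ the label $j(1+\kappa)$. These labels show that $f$ is a Nash flow with cost $c$ per user. The revenue is $\kappa$, so the share is at most $\kappa/(2kM)$.

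We have $B/c\ge1+k\kappa/4$ and $r/(8k+4)=1/4$. It therefore suffices to show that every subgraph has Nash latency at least $B$ at rate $r-1/4$. Suppose that a Nash flow $g$ in a subgraph $H$ violates this. Then $g_e<f_e+\zeta$ on all edges other than upstream links.

Consider two families of $s$-$t$ cuts:

1. the entry edge and ramps of copy $j$, with all feeders into copies $j,\dots,M$;
2. the $i$th highway edge and $i$th downstream link of copy $j$, with the ramps and feeders into $v_{i+1},\dots,v_k$ of that copy, and all feeders into later copies.

These cuts contain no upstream link, and no edge crosses them backward. Across each, $f$ sums to $r$ and $g$ sums to $r-1/4$. Each cut edge thus has $g_e\ge f_e-1/4-m\zeta=f_e-3/8$. Consequently, all entry edges, ramps, downstream links, and highway edges carry flow.

Let $P$ be the $s$-$t$ path of entry and highway edges. By Proposition 2.1(b), the distance labels $d$ of $g$ increase along $P$ by exactly its edge latencies. Each of these is at least the base latency.

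Call a feeder *active* if it carries more than $2\zeta$. If $N$ feeders are inactive, the first cut with $j=1$ gives $r-1/4\le r-Nz+2m\zeta$. Hence $Nz\le1/2$, and at least $Mk/2$ feeders are active.

Suppose that $H$ contains the upstream link out of the head of every active feeder. By Lemma 2.3, at least $Mk/2$ highway edges have latency at least $\kappa$. Then $P$ has latency at least $c+Mk\kappa/2=B$, a contradiction.

So some vertex $v$, in copy $j$ say, has an active feeder and no upstream link. Its outflow is less than $1+\zeta$. Its ramp therefore carries less than $1-\zeta$ and has latency zero. Since the ramp and the feeder both carry flow,

$$d(a_{j-1})=d(v)\ge(j-1)(1+\kappa)+1.$$

If $M=1$, this contradicts $d(s)=0$. Otherwise, following $P$ from $a_{j-1}$ to $t$ gives $d(t)\ge c+1$. This is at least $B$ because $Mk\kappa\le2$, again a contradiction. ∎

*Proof of Theorem 5.4:* For the first claim, apply Lemma 5.5 with $M=\kappa=1$ and let $k\to\infty$.

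For the second, the upper bound is Theorem 4.1. Let $k\ge1$ be the largest integer with $8k+4\le1/\eta$. Then $k\ge1/(20\eta)$. We apply Lemma 5.5 in one of two ways.

- If $k^2\rho\ge1$, take $M=1$ and $\kappa=2k\rho$, which is at most $1$ because $\rho\le\eta$. The share is at most $\rho$, and $\gamma_\eta-1\ge k^2\rho/2$.
- If $k^2\rho<1$, take $M=\lceil1/(k\sqrt\rho)\rceil\ge2$ and $\kappa=2/(Mk)$. The share is at most $1/(Mk)^2\le\rho$, and $\gamma_\eta-1\ge1/(2M)\ge k\sqrt\rho/4$.

In both cases $\gamma_\eta-1\ge(k\sqrt\rho+k^2\rho)/8$, as required. ∎

## 6 Directions for Further Research

Our bounds are tight only up to constant factors, and Remark 4.6 shows that they depend on the structure of the demand. Three questions seem especially natural.

- **(Q1)** What are the best constants? In particular, what is the largest advantage per unit of $\sqrt\rho$, as $\rho\to0$, for the quartic latency functions common in traffic modeling?
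- **(Q2)** Do the upper bounds extend to networks with one source and many sinks?
- **(Q3)** Lemma 3.1 uses up to $m$ Nash flow computations. Can the same guarantees be obtained with a number that is independent of the network size?
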